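# A HALF-DIMENSION THRESHOLD FOR THE STABLE FARKAS LEMMA AND LAGRANGIAN DUALITY IN NONCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real-valued objective on $\mathbb R^n$ with compact level sets (not necessarily convex or continuous), and constraints drawn from a vector space $V$ of continuous functions containing the affine ones. We determine how large $V$ can be if every system of $m$ constraints with a Slater point is to satisfy the stable Farkas rule. Modulo affine functions, the largest dimension over all such objectives is $0$ if $m>n$, is $1$ if $n/2<m\le n$, and is infinite if $m\le n/2$. The bound for $m>n/2$ is topological, and it extends to problems on $n$-dimensional topological manifolds in Euclidean space. For $C^2$ data and $n=2m$, the largest dimension is $\rho(m)+2$, where $\rho$ is the Hurwitz–Radon function. As an application, the van Kampen–Flores theorem is extended to the closed skeleta of arbitrary convex bodies.

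**Key words.** nonconvex inequality system, Farkas lemma, strong Lagrangian duality, S-lemma, Borsuk–Ulam theorem

**AMS Subject Classifications.** Primary, 90C26; 90C46. Secondary, 52A20; 55M20

**1. Introduction.** This paper concerns the Farkas lemma for the problem

$$\begin{aligned}&\text{Minimize}&&f(x),\\&\text{s. t.}&&f_t(x)\le0,\quad t=1,\dots,m,\\&&&x\in C,\end{aligned}\tag{1.1}$$

where $C$ is a subset of a Euclidean space $X$ and $f:X\to\mathbb R\cup\{+\infty\}$. No convexity is required. We put $\Omega:=C\cap\operatorname{dom}f$ and make two standing assumptions:

$$\Omega\ne\emptyset,\text{ and }\Omega_\alpha:=\{x\in C:f(x)\le\alpha\}\text{ is compact for each }\alpha\in\mathbb R;\tag{1.2}$$

$$f_1,\dots,f_m\text{ belong to a vector space }V\supseteq\mathrm{Aff}\text{ of continuous real functions on }\Omega.\tag{1.3}$$

Here $\mathrm{Aff}$ consists of the restrictions to $\Omega$ of the affine functions. We call $f_1,\dots,f_m$ a *Slater system* if they are all negative at some point of $\Omega$.

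Let $A:=\{x\in\Omega:f_t(x)\le0,\ t=1,\dots,m\}$. In the terminology of Fang, Li and Ng [12], the data satisfy the *Farkas rule* if, for each $\alpha\in\mathbb R$,

$$[f\ge\alpha\text{ on }A]\iff\Big[\exists\lambda\in\mathbb R^m_+\text{ s.t. }f+\sum_t\lambda_tf_t\ge\alpha\text{ on }\Omega\Big].$$

They satisfy the *stable Farkas rule* if the same is true with $f+p$ in place of $f$, for every $p\in X^*$. It is shown in [12], for arbitrary index sets, that the stable rule is equivalent to strong stable Lagrangian duality, and also to the condition

$$\operatorname{epi}(f+\delta_A)^*=\bigcup_{\lambda\ge0}\operatorname{epi}\Big(f+\delta_C+\sum_t\lambda_tf_t\Big)^*,$$

called the conical $(WEHP)_f$. Motivated by DC and convex composite problems, the authors point out that these equivalences do not depend on convexity. Other characterizations for a single nonconvex problem are given in [13]. Such results do not say which classes of nonconvex problems satisfy the conditions.

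The best known classes are quadratic. Under Slater's condition, the Farkas rule holds for real quadratic functions with one constraint (the S-lemma, see [22]) and for Hermitian ones with two [6]. Under a definiteness assumption it also holds with $m$ constraints for quadratic matrix functions of a $k\times m$ variable [5]. For further sufficient conditions see [8, 15, 25]. In the three classes just named, two independent quadratic forms occur only when there are at least $2m$ variables.

Our main aim is to show that this restriction applies to all continuous constraints and to all objectives satisfying (1.2). Theorem 4.2 gives the following statement.

*Suppose that $\Omega$ embeds locally in $\mathbb R^n$ and that $\dim V\ge n+3$. Then some Slater system of $\lfloor n/2\rfloor+1$ members of $V$ violates the stable Farkas rule.*

The number $\lfloor n/2\rfloor+1$ cannot be lowered. Let $\nu(n,m)$ be the supremum of $\dim(V/\mathrm{Aff})$ over all pairs $(f,V)$ with $\Omega=X=\mathbb R^n$ for which every Slater system of $m$ members of $V$ satisfies the stable Farkas rule. We prove that

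$$\nu(n,m)=\begin{cases}0,&m>n,\\1,&n/2<m\le n,\\+\infty,&m\le n/2.\end{cases}\tag{1.4}$$

In particular, the S-lemma holds in an infinite-dimensional space of continuous functions of two variables. For $n=2m$ we also find the exact maximum for $C^2$ data, which is finite. Note that (1.3) allows each constraint to occur with either sign. Cones of functions, such as the cone of convex functions, are not covered by the results.

The proofs draw on several earlier ideas. The description of the dual by a lifted convexification is standard [18], and the counting of face dimensions is that of Dubins [9] and Pataki [21]. Bajmóczy and Bárány [3] applied the Borsuk–Ulam theorem to opposite faces of a convex body. The use of a distance function to force two points into a skeleton is the constraint method of [7]. There is also a parallel with tight submanifolds, whose codimension is bounded in terms of the dimension in the smooth case but not in the polyhedral case [4, 17]. The proof of Theorem 5.4 adapts Kuiper's second-order argument from [17], although tightness is never assumed here.

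Section 2 collects the tools from convex analysis. In Section 3 we introduce a regularity condition on $V$ and characterize it geometrically. The threshold theorem is proved in Section 4. Section 5 establishes (1.4) and treats smooth data. Applications to convex images and to skeleta are given in Section 6.

**2. Notations and preliminaries.** We follow [23]. Thus $\delta_Z$, $\sigma_Z$ and $\operatorname{co}Z$ are the indicator function, the support function and the convex hull of $Z$. We write $S^\oplus$ for the positive polar of a cone $S$. The integers $m$ and $n$ are positive. The value of (1.1) is denoted by $v(P_f)$, and that of its dual by

$$v(D_f):=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in\Omega}\Big\{f(x)+\sum_t\lambda_tf_t(x)\Big\}.$$

The Farkas rule implies $v(P_f)=v(D_f)$.

Let $h$ be a proper convex function on $\mathbb R^k$ and let $y\in\operatorname{dom}h$. Denote by $L_h(y)$ the set of all $\xi$ such that $h$ is finite and affine on $[y-t\xi,y+t\xi]$ for some $t>0$. This is the projection of the direction space of the smallest face of $\operatorname{epi}h$ containing $(y,h(y))$. Hence $L_h(y)$ is a subspace, and $h$ is affine near $y$ in $y+L_h(y)$ (cf. [23, Section 18]). We put

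$$d_h(y):=\dim L_h(y).$$

If $h=\delta_K$, then $d_h(y)$ is the dimension of the smallest face of $K$ containing $y$.

The first lemma below is Slater's theorem [19, Section 8.3]. The second is due to Anderson and Klee [2]; see also [1].

LEMMA 2.1. *Let $U$ be a convex subset of a vector space, let $h:U\to\mathbb R$ be convex and let $g:U\to\mathbb R^m$ be affine. Let $S\subseteq\mathbb R^m$ be a closed convex cone with $g(U)\cap(-\operatorname{int}S)\ne\emptyset$. If $h\ge\alpha$ on $g^{-1}(-S)$, then $h+\langle\lambda,g\rangle\ge\alpha$ on $U$ for some $\lambda\in S^\oplus$.*

LEMMA 2.2. *If $h:\mathbb R^l\to\mathbb R$ is convex and $1\le j\le l$, then $\{w:\dim\partial h(w)\ge j\}$ has Hausdorff dimension at most $l-j$.*

LEMMA 2.3. *Let $h$ be a proper convex function on $\mathbb R^k$, let $p:\mathbb R^k\to\mathbb R$ and $g:\mathbb R^k\to\mathbb R^j$ be affine, and let $Z\subseteq\mathbb R^j$ be convex. If $y\in\operatorname{dom}h$ is an extreme point of the set of minimizers of $h+p$ subject to $g\in Z$, then $d_h(y)\le j$. If the problem has the additional constraint $h\le\eta$, then $d_h(y)\le j+1$.*

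*Proof.* Otherwise there is a nonzero direction in $L_h(y)$ along which $g$ is constant and, in the second case, $h$ is locally constant too. On a short segment in this direction centered at $y$, all points are feasible and $h+p$ is affine. By optimality $h+p$ is constant there, so $y$ is not extreme. $\square$

**3. A regularity condition for spaces of constraints.** Our upper bounds use less than the stable Farkas rule. They need only small perturbations, and they do not need dual attainment.

DEFINITION 3.1. *The space $V$ is $m$-exact for $f$ if there is $\varepsilon>0$ such that $v(P_{f+p})=v(D_{f+p})$ for every Slater system $f_1,\dots,f_m\in V$ and every $p\in X^*$ with $\|p\|<\varepsilon$.*

REMARK 3.1. If every Slater system of $m$ members of $V$ satisfies the stable Farkas rule, then $V$ is $m$-exact. Exactness passes to subspaces containing $\mathrm{Aff}$. It also passes to smaller $m$, since constraints may be repeated.

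LEMMA 3.2. *If $V$ is $1$-exact for $f$, then*

$$\text{for each }g\in V\text{ there are }a,b>0\text{ with }|g|\le a+bf\text{ on }\Omega.\tag{3.1}$$

*Proof.* Let $\alpha:=\min_\Omega f$ and $t:=1+\max_{\Omega_\alpha}g$. Suppose that $g>t$ somewhere. Then $t-g\le0$ is a Slater system, and $v(P_f)>\alpha$ for it by (1.2). Hence $\inf_\Omega\{f+\lambda(t-g)\}>\alpha$ for some $\lambda\ge0$. Necessarily $\lambda>0$, so $g\le t+(f-\alpha)/\lambda$. This inequality also holds, with $\lambda=1$, if $g\le t$ everywhere. The same argument applies to $-g$. $\square$

REMARK 3.2. Let $V$ be $m$-exact for $f$. By (3.1), for all small $p\in X^*$ the function $f+p$ satisfies (1.2), and $V$ is $m$-exact for it. For almost all such $p$ its minimizer on $\Omega$ is unique. Indeed, each minimizer is a supergradient of the concave function $p\mapsto\min_\Omega(f+p)$, which is differentiable almost everywhere near $0$.

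For the rest of this section, $V$ is finite-dimensional and satisfies (3.1). Choose a basis $1,\phi_1,\dots,\phi_k$ of $V$ and put

$$\Phi:=(\phi_1,\dots,\phi_k):\Omega\to\mathbb R^k.$$

This map is continuous and injective, and its image affinely spans $\mathbb R^k$. We identify each $g\in V$ with the affine function on $\mathbb R^k$ whose composition with $\Phi$ is $g$. Define

$$\hat f(y):=\sup\{g(y):g\in V,\ g\le f\text{ on }\Omega\},\qquad y\in\mathbb R^k.$$

This is the largest lower semicontinuous convex function with $\hat f\circ\Phi\le f$. It has the same minimum as $f$, and its level sets are compact by (3.1). We write $d(y):=d_{\hat f}(y)$. We call $y$ a *contact point* if $y=\Phi(x)$ and $\hat f(y)=f(x)$ for some $x\in\Omega$.

THEOREM 3.3. *Let $V$ be finite-dimensional and satisfy (3.1). The following statements are equivalent:*

(i) *$V$ is $m$-exact for $f$.*

(ii) *Every $y\in\operatorname{dom}\hat f$ with $d(y)\le m$ is a contact point.*

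(iii) *Let $S\subseteq\mathbb R^m$ be a closed convex cone, and let $g\in V^m$ take a value in $-\operatorname{int}S$. Let $p\in V$ be such that $f+p-\varepsilon f$ is bounded below on $\Omega$ for some $\varepsilon>0$. Then*

$$\min\{f(x)+p(x):x\in\Omega,\ g(x)\in-S\}=\max_{\lambda\in S^\oplus}\ \inf_\Omega\{f+p+\langle\lambda,g\rangle\}.$$

*Proof.* (ii)$\Rightarrow$(iii). The function $\hat f+p$ has compact level sets. So its minimizers subject to $g\in-S$ form a nonempty compact convex set. By Lemma 2.3 and (ii), an extreme point of this set is a contact point. Hence this convex problem has the same minimum as the given one, and Lemma 2.1 supplies $\lambda$.

(iii)$\Rightarrow$(i). Take $S=\mathbb R^m_+$. All small $p\in X^*$ are admissible by (3.1).

(i)$\Rightarrow$(ii). Adding a constant, assume that $\min_\Omega f=1$. In $\mathbb R\times\mathbb R^k\times\mathbb R$ put

$$e:=(0,0,1),\qquad M:=\operatorname{cl}\{(1,\Phi(x),f(x))/f(x):x\in\Omega\}.$$

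By (3.1), $M\cup\{e\}$ is a compact subset of a hyperplane missing the origin. So the convex cone $K$ that it generates is closed, and

$$(1,y,r)\in K\iff r\ge\hat f(y).$$

We regard $g=c+\langle u,\Phi\rangle\in V$ as the linear form $(s,y,r)\mapsto cs+\langle u,y\rangle$, and $f$ as the linear form $(s,y,r)\mapsto r$. Finitely many members of $V$ that are negative at a common point of $M$ then form a Slater system.

Suppose that $d:=d(y)\le m$ and that $y$ is not a contact point. We construct a duality gap in three steps.

*Step 1: the objective.* Put $z:=(1,y,\hat f(y))$. Let $\Lambda$ be the space of all $\zeta$ such that $z\pm t\zeta\in K$ for some $t>0$. Then $z\in\Lambda$ and $e\notin\Lambda$. The elements of $\Lambda$ with first coordinate $0$ project bijectively onto $L_{\hat f}(y)$, so $\dim\Lambda=d+1$.

Write $z$ as a finite combination, with positive coefficients, of points $z_i\in M\cup\{e\}$. Each $z_i$ lies in $\Lambda$, and therefore in $M$. For $p\in X^*$ put

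$$c:=\hat f(y)+p(y),\qquad h:=f+p-c,$$

so that $h(z)=0$. We claim that there are arbitrarily small $p$ for which some $h(z_i)$ is nonzero.

Suppose that $p=0$ does not have this property. Then every $z_i$ has first coordinate $1/\hat f(y)$. By (1.2),

$$z_i=(1,\Phi(x_i),\hat f(y))/\hat f(y)\quad\text{with }x_i\in\Omega,\ f(x_i)\le\hat f(y).$$

The $x_i$ are not all equal, since $y$ is not a contact point. Any $p$ that is not constant on them proves the claim.

Fix such a $p$, small enough for Definition 3.1 and such that $|p|\le f/2$ on $\Omega$. Since $h(z)=0$, one of the $z_i$, which we call $w$, satisfies $h(w)>0$. In particular $z$ and $w$ are independent, so $d\ge1$.

*Step 2: the constraints.* Since $e\notin\Lambda$, every linear form on $\Lambda$ is the restriction of a member of $V$. Choose $g_1,\dots,g_{d-1}\in V$ whose common kernel in $\Lambda$ is $\operatorname{span}\{z,w\}$. Consider the compact convex set

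$$Q:=\{y'\in\mathbb R^k:\hat f(y')+p(y')\le c,\ g_j(y')\le0\text{ for }j<d\}.$$

The point $y$ is extreme in $Q$. Indeed, let $y$ be the midpoint of $y',y''\in Q$. Then $z$ is the midpoint of the points $(1,y',c-p(y'))$ and $(1,y'',c-p(y''))$ of $K$. These lie in $\Lambda$ and are annihilated by $h$ and by all the $g_j$. Hence they equal $z$.

The set $\Omega':=\{x\in\Omega:f(x)+p(x)\le c\}$ is compact, and $y\notin\Phi(\Omega')$ because $y$ is not a contact point. For small $t>0$, the vector $z-tw\in K$ is a positive multiple of some $(1,y^-,r)$. Since $h(z-tw)<0$, we have $y^-\in Q\setminus\{y\}$. Thus

$$Y:=(Q\cap\Phi(\Omega'))\cup\{y^-\}$$

is a compact subset of $Q\setminus\{y\}$. As $y$ is extreme, it lies outside the compact set $\operatorname{co}Y$. Choose $g_d\in V$ with $g_d(y)<0$ and $g_d>0$ on $Y$. From $g_d(z)<0<g_d(z-tw)$ we get $g_d(w)<0$. Moreover, $\max_{j\le d}g_j>0$ on $\Omega'$.

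*Step 3: the gap.* Put $f_j:=g_j+\delta g_d$ for $j\le d$, where $\delta>0$. These functions are negative at $y$ and at $w$. Since $w\in M$, they form a Slater system. For small $\delta$, compactness gives $\max_jf_j>0$ on $\Omega'$. The primal minimum is attained, so $v(P_{f+p})>c$. On the other hand, for each $\lambda\ge0$,

$$\inf_\Omega\Big\{f+p+\sum_j\lambda_jf_j\Big\}\le\hat f(y)+p(y)+\sum_j\lambda_jf_j(y)\le c.$$

Hence $v(D_{f+p})\le c$, contrary to (i). $\square$

**4. The threshold for the stable Farkas rule.** We begin with a coincidence theorem. Let $\tau(a,b):=(b,a)$ on $\mathbb R^k\times\mathbb R^k$.

PROPOSITION 4.1. *Let $k\ge n+2$. Let $B\subseteq\mathbb R^k\times\mathbb R^k$ be a compact convex set with nonempty interior and $\tau B=B$, and let $G:\mathbb R^k\to\mathbb R^{n+1}$ be continuous. Then some face of $B$ of dimension at most $n+1$ contains a point $(a,b)$ with $a\ne b$ and $G(a)=G(b)$.*

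*Proof.* Let $\mathbb S:=\{t\in\mathbb R^{n+2}:\sum_i|t_i|=1\}$. Given $w_1,\dots,w_{n+2}\in\mathbb R^{2k}$, define

$$w(t):=\sum_i(t_i^+w_i+t_i^-\tau w_i),\qquad\Gamma(t):=\partial\sigma_B(w(t)),\qquad t\in\mathbb S,$$

where $t_i^\pm:=\max\{\pm t_i,0\}$. Then $w(-t)=\tau w(t)$, and $\Gamma(t)$ is the face of $B$ on which $\langle w(t),\cdot\rangle$ is maximal. We first choose the $w_i$ so that

$$\text{each }\Gamma(t)\text{ misses the diagonal and has dimension at most }n+1.\tag{4.1}$$

Let $e_i$ be the unit vectors of $\mathbb R^k$. For $w_i=(e_i,-e_i)$ we have $\langle w(t),(a,b)\rangle=\sum_it_i(a_i-b_i)$. This form vanishes on the diagonal. Its maximum on $B$ is positive, because $B$ has interior points and $\tau B=B$. By compactness of $\mathbb S$ and $B$, the first condition in (4.1) holds for all tuples $(w_i)$ near this one.

By Lemma 2.2, the set $\Sigma:=\{w:\dim\partial\sigma_B(w)\ge n+2\}$ has Hausdorff dimension at most $2k-n-2$. Suppose that $\sum_i\lambda_iv_i=s\in\Sigma$ for a convex combination of vectors $v_1,\dots,v_{n+2}$, with $\lambda_j>0$. Then $v_j$ is a smooth function of $s$, $\lambda$ and the other $v_i$. So the tuples $(v_i)$ whose convex hull meets $\Sigma$ form a set of Hausdorff dimension at most

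$$(2k-n-2)+(n+1)+2k(n+1)=2k(n+2)-1.$$

This is a null set in $(\mathbb R^{2k})^{n+2}$. Now $w(\mathbb S)$ is the union of the finitely many sets $\operatorname{co}\{v_1,\dots,v_{n+2}\}$ with $v_i\in\{w_i,\tau w_i\}$. It therefore misses $\Sigma$ for almost all $(w_i)$, and (4.1) can be arranged.

For $\varepsilon>0$, let $(a_\varepsilon(t),b_\varepsilon(t))$ be the unique maximizer of $\langle w(t),z\rangle-\varepsilon\|z\|^2$ over $z\in B$. It is continuous in $t$, and its two components are exchanged when $t$ is replaced by $-t$. Hence

$$t\mapsto G(a_\varepsilon(t))-G(b_\varepsilon(t))$$

is a continuous odd map from the $(n+1)$-sphere $\mathbb S$ to $\mathbb R^{n+1}$. By the Borsuk–Ulam theorem [20], it has a zero $t_\varepsilon$. Along a sequence $\varepsilon\to0$, we may assume that $t_\varepsilon\to t$ and that $(a_\varepsilon(t_\varepsilon),b_\varepsilon(t_\varepsilon))\to(a,b)$. Then $(a,b)\in\Gamma(t)$ and $G(a)=G(b)$. The conclusion follows from (4.1). $\square$

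The next theorem is the main result of the paper.

THEOREM 4.2. *Let $V$ be $m$-exact for $f$. Suppose that one of the following conditions holds:*

(a) *$2m>n$, and each point of $\Omega$ has a neighborhood in $\Omega$ admitting a continuous injection into $\mathbb R^n$.*

(b) *$2m\ge n$, $f$ is bounded on $\Omega$, and $\Omega$ admits a continuous injection into $\mathbb R^n$.*

*Then $\dim V\le n+2$.*

*Proof.* Suppose not. By Remark 3.1 we may assume that $\dim V=k+1$ with $n+2\le k<\infty$. Condition (3.1) holds by Lemma 3.2.

In case (a), Remark 3.2 allows us to assume that $f$ has a unique minimizer on $\Omega$. In both cases, normalize $\min_\Omega f=0$. In case (a), the compact sets $\Omega_\eta$ decrease to a point as $\eta\downarrow0$, and we fix a small $\eta>0$. In case (b), we fix $\eta>2\sup_\Omega f$. With these choices there is a continuous injection $\iota:\Omega_\eta\to\mathbb R^n$.

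Let $E:=\Phi(\Omega_\eta)$, a compact set. By Tietze's theorem, the continuous injection $\iota\circ\Phi^{-1}:E\to\mathbb R^n$ extends to a continuous map $F:\mathbb R^k\to\mathbb R^n$. Define

$$G(y):=(F(y),\operatorname{dist}(y,E)),\qquad B:=\{(a,b):\hat f(a)+\hat f(b)\le\eta\}.$$

The set $B$ is compact, convex and invariant under $\tau$. It has interior points, because $\min\hat f=0<\eta$ and $\operatorname{dom}\hat f$ has dimension $k$. Let $(a,b)$ be given by Proposition 4.1. We claim that

$$d(a)+d(b)\le2m+1.\tag{4.2}$$

Choose relatively open convex sets $R_a\ni a$ and $R_b\ni b$, of dimensions $d(a)$ and $d(b)$, on which $\hat f$ is affine. Any relatively open convex subset of $B$ through $(a,b)$ lies in every face containing $(a,b)$. Its dimension is therefore at most $n+1$.

In case (a), apply this to

$$\{(a',b')\in R_a\times R_b:\hat f(a')+\hat f(b')=\hat f(a)+\hat f(b)\}.$$

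We get $d(a)+d(b)-1\le n+1\le2m$, which is (4.2).

In case (b), $\Omega$ is compact, $\operatorname{dom}\hat f=\operatorname{co}\Phi(\Omega)$, and $\hat f\le\sup_\Omega f$ on this set. So $R_a\times R_b\subseteq B$, and $d(a)+d(b)\le n+1\le2m+1$.

By (4.2) and symmetry, we may assume that $d(a)\le m$. By Theorem 3.3, $a$ is a contact point. Since $\hat f(a)\le\eta$, it follows that $a\in E$. The last coordinate of $G(a)=G(b)$ now gives $b\in E$, and the others give $F(a)=F(b)$. But $F$ is injective on $E$ and $a\ne b$, a contradiction. $\square$

COROLLARY 4.3. *Suppose that $\Omega$ embeds locally in $\mathbb R^n$ and that $\dim V\ge n+3$. Then for each $\varepsilon>0$ there are $p\in X^*$ with $\|p\|<\varepsilon$ and a Slater system of $\lfloor n/2\rfloor+1$ members of $V$ such that $v(D_{f+p})<v(P_{f+p})$. This system satisfies neither the stable Farkas rule nor the conical $(WEHP)_f$.*

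The objective above may be discontinuous. The following example shows that continuity of the constraints cannot be dropped.

EXAMPLE 4.1. Let $f=\|\cdot\|^2$ on $\mathbb R^n$, and let $g:\mathbb R^n\to[0,1]^l$ have a graph dense in $U:=\mathbb R^n\times[0,1]^l$. Let $V$ be spanned by $\mathrm{Aff}$ and the components of $g$, so that $\dim V=n+1+l$. Every finite Slater system in $V$ defines a convex problem on $U$. By Slater's condition and density, this problem has the same value as the original one. Lemma 2.1 then gives the stable Farkas rule, whatever $m$ and $l$ are.

**5. Strong Lagrangian dualities on both sides of the threshold.** In this section $\Omega=X=\mathbb R^n$, so that $f$ is real-valued and $\dim\mathrm{Aff}=n+1$. For $m\ge n$ the exact spaces can be listed.

THEOREM 5.1. (i) *$V$ is $n$-exact for $f$ if and only if $f$ is convex and $V\subseteq\mathrm{Aff}+\mathbb Rf$.*

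(ii) *For $m>n$, $V$ is $m$-exact for $f$ if and only if $f$ is convex and $V=\mathrm{Aff}$.*

*Proof.* Let $V$ be $n$-exact. Theorem 3.3, applied to the subspace $\mathrm{Aff}$, shows that every point of $\mathbb R^n$ is a contact point. Hence $f$ is convex.

Suppose that $g\in V$ is not affine. Apply Theorem 3.3 to $\mathrm{Aff}+\mathbb Rg$, with $\Phi(x)=(x,g(x))$. The convex set $\operatorname{dom}\hat f$ has a point $y_0$ off the graph of $g$. It is not a contact point and $d(y_0)\le n+1$, so $V$ is not $(n+1)$-exact. This proves necessity in (ii).

Replacing $g$ by $-g$ if needed, assume that $y_0\in U:=\{(x,s):s>g(x)\}$. Each point of $U\cap\operatorname{dom}\hat f$ has $d=n+1$, so $\hat f$ is affine near it. Let $\ell$ be the affine function equal to $\hat f$ near $y_0$. Then $\hat f\ge\ell$ by convexity, and $\{y\in U:\hat f(y)=\ell(y)\}$ is open and closed in the connected set $U$. By lower semicontinuity, $\hat f=\ell$ on $\operatorname{cl}U$. Since $f$ is convex, $\hat f\circ\Phi=f$. Thus $f(x)=\ell(x,g(x))$. As $f$ is not affine by (1.2), we obtain $g\in\mathrm{Aff}+\mathbb Rf$.

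Conversely, a convex $f$ satisfying (1.2) grows at least linearly, so (3.1) holds for $\mathrm{Aff}+\mathbb Rf$. For $V=\mathrm{Aff}$, all points are contact points. For $V=\mathrm{Aff}+\mathbb Rf$, we have $\hat f(x,s)=s+\delta_{\operatorname{epi}f}(x,s)$, and all non-contact points of its domain have $d=n+1$. Theorem 3.3 completes the proof. $\square$

Below the threshold there is no bound on the dimension.

THEOREM 5.2. *Let $2m\le n$. There is an infinite-dimensional space $V\supseteq\mathrm{Aff}$ of continuous functions on $\mathbb R^n$, containing a function with compact level sets, such that the stable Farkas rule holds for every objective in $V$ and every Slater system of $m$ members of $V$.*

*Proof.* Let $\theta_0,\dots,\theta_n$ be the vertices of an $n$-simplex with barycenter $0$. Choose further points $\theta_j\to\theta_0$ inductively, so that any $n$ elements of the compact set $\Theta:=\{\theta_j:j\ge0\}$ are linearly independent. Let $\mathcal M$ be the cone of finite nonnegative measures on $\Theta$, with the weak\* topology. Write $\|\cdot\|$ for total variation, and put $\beta\mu:=\int\theta\,d\mu\in\mathbb R^n$. We construct a continuous right inverse of $\beta$.

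Let $\mathcal M_m$ consist of the measures with at most $m$ atoms. Since $2m\le n$, the map $\beta$ is injective on $\mathcal M_m$. The probability measures in $\mathcal M_m$ form a compact set on which $\beta$ does not vanish. Hence $\beta$ maps $\mathcal M_m$ homeomorphically onto a closed set $Z$. This set is null, as it lies in countably many subspaces of dimension $m<n$.

For $j\ge n$, let $E_j$ be the set of all $\mu\in\mathcal M$ carried by $\{\theta_0,\dots,\theta_j\}$ with $\|\mu\|\le j^2$ and $\|\beta\mu\|\ge j$. Take a finite $1/(2j)$-net of $E_j$ and perturb it slightly. Doing this successively, we obtain finite sets $N_j\subseteq\mathcal M$ with the following properties:

- each element of $E_j$ is within distance $1/j$ of $N_j$;
- $\|\beta\mu\|>j-1$ and $\beta\mu\notin Z$ for $\mu\in N_j$;
- $\beta$ is injective on $N:=\bigcup_jN_j$.

The set $\beta(N)$ is locally finite. So the inverse of $\beta|_{\mathcal M_m\cup N}$ is continuous on the closed set $Z\cup\beta(N)$. By Dugundji's theorem [10], it extends to a continuous map $x\mapsto\tilde\mu_x$ from $\mathbb R^n$ to the convex set $\mathcal M$.

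Let $\kappa(x)$ be the unique measure on $\{\theta_0,\dots,\theta_n\}$ with $\beta\kappa(x)=x$ and smallest weight $0$. It is continuous in $x$, and $\kappa(0)=0$. Put

$$\mu_x:=\tilde\mu_x+\kappa(x-\beta\tilde\mu_x).$$

Then $\mu_x$ is continuous in $x$, $\beta\mu_x=x$, and

$$\mathcal M_m\cup N\subseteq\{\mu_x:x\in\mathbb R^n\}.\tag{5.1}$$

Let $V$ consist of the functions $x\mapsto c+\int\varphi\,d\mu_x$ with $c\in\mathbb R$ and $\varphi\in C(\Theta)$. It contains $\mathrm{Aff}$ and the function $\|\mu_x\|$, which has compact level sets. It is infinite-dimensional, since the values at $0$ and at $\theta\in\Theta$ are $c$ and $c+\varphi(\theta)$.

Let $f_0,\dots,f_m\in V$, and write $f_t(x)=\ell_t(\mu_x)$ with $\ell_t(\mu)=c_t+\int\varphi_t\,d\mu$. Suppose that $f_1,\dots,f_m$ is a Slater system and that $f_0\ge0$ on $A$. Since $V\supseteq\mathrm{Aff}$, Lemma 2.1 reduces the theorem to the implication

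$$\mu\in\mathcal M,\quad\ell_1(\mu)\le0,\dots,\ell_m(\mu)\le0\quad\Longrightarrow\quad\ell_0(\mu)\ge0.$$

Suppose that this fails. Mixing a counterexample with the measure of a Slater point and then truncating, we find a finitely supported $\mu$ with $\ell_t(\mu)<0$ for $t=0,\dots,m$. Minimize $\ell_0$ over the nonnegative measures on $\operatorname{supp}\mu$, subject to the $m$ equations $\ell_t=\ell_t(\mu)$, $t\ge1$.

If this linear program is bounded, it has an optimal solution in $\mathcal M_m$. If it is unbounded, its recession cone has an extreme ray, spanned by some $\gamma\ge0$, along which $\ell_0$ decreases. The measure $\gamma$ has at most $m+1\le n$ atoms, so $\beta\gamma\ne0$. Thus $\mu+j^{3/2}\gamma\in E_j$ for large $j$, and some $\mu'\in N_j$ satisfies $\ell_t(\mu')\le\ell_t(\mu)+\|\varphi_t\|_\infty/j$ for all $t$.

In either case, $\ell_0,\dots,\ell_m$ are all negative at some element of $\mathcal M_m\cup N$. By (5.1), this contradicts $f_0\ge0$ on $A$. $\square$

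COROLLARY 5.3. *Formula (1.4) holds.*

*Proof.* Theorems 4.2 and 5.1 give the upper bounds, and Theorem 5.2 covers $m\le n/2$. In the remaining cases take $f=\|\cdot\|^2$, with $V=\mathrm{Aff}+\mathbb Rf$ if $m\le n$ and $V=\mathrm{Aff}$ if $m>n$. Then $V$ is $m$-exact by Theorem 5.1, and Theorem 3.3(iii) applies to every $p\in X^*$. $\square$

When $n=2m$, the functions in Theorem 5.2 cannot all be $C^2$. Write $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$, and put $\rho(m):=8a+2^b$. We use the Hurwitz–Radon theorem [24] in the following form. For $r\ge1$, there are real symmetric matrices $A_0,\dots,A_r$ of order $2m$ with

$$A_iA_j+A_jA_i=2\delta_{ij}I\tag{5.2}$$

if and only if $r\le\rho(m)$.

THEOREM 5.4. *Let $n=2m$, and suppose that $f$ and all members of $V$ are $C^2$. If $V$ is $m$-exact for $f$, then $\dim(V/\mathrm{Aff})\le\rho(m)+2$. Equality is attained for $f=\|\cdot\|^2$ by a space of quadratic functions in which every Slater system of $m$ constraints satisfies the stable Farkas rule.*

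*Proof.* We may assume that $V$ is finite-dimensional. Apply Remark 3.2, Sard's theorem for $\nabla f$ and an affine change of variables. We may then assume that $0$ is the unique minimizer of $f$, with $f(0)=0$ and $\nabla^2f(0)=I$. The space $V_0:=\{g\in V:g(0)=0,\ \nabla g(0)=0\}$ is isomorphic to $V/\mathrm{Aff}$.

*Claim.* If $g\in V_0$ takes a negative value, then $\nabla^2g(0)$ has a negative eigenvalue of multiplicity at least $m$.

Let $s_0$ be the largest $s\ge0$ with $f+sg\ge0$. The matrix $H:=I+s_0\nabla^2g(0)$ is positive semidefinite, and it suffices to show that $\dim\ker H\ge m$. Suppose not, and let $u$ be the orthogonal projection onto $\ker H$. There are $s>s_0$ and $\eta>0$ such that $f+sg\ge0$ on $\{x\in\Omega_\eta:u(x)=0\}$.

Now minimize $\hat f+sg$ subject to $u=0$ and $\hat f\le\eta$. By Lemma 2.3, an extreme minimizer has $d\le m$, so it is a contact point. The minimum is therefore $0$, and it is attained at $\Phi(0)$. By convexity, $\hat f+sg\ge0$ whenever $u=0$.

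The convex function $b\mapsto\inf\{\hat f+sg:u=b\}$ on $\ker H$ is everywhere less than $+\infty$ and vanishes at $0$. So it has a subgradient $\lambda$ there, and $f+sg\ge\langle\lambda,u\rangle$ on $\mathbb R^n$. Differentiating at $0$ gives $\lambda=0$. This contradicts $s>s_0$ and proves the claim.

Applying the claim to $\pm g$, we see that $g\mapsto\nabla^2g(0)$ is injective on $V_0$. We also see that a nonzero traceless matrix in its image has a positive and a negative eigenvalue, each of multiplicity $m$. The square of such a matrix is a multiple of $I$. By polarization, the traceless matrices in the image have a basis satisfying (5.2). Hence $\dim V_0\le\rho(m)+2$.

For equality, take (5.2) with $r=\rho(m)$. Let $V$ be spanned by $\mathrm{Aff}$ and the components of

$$q(x):=(\|x\|^2,\langle A_0x,x\rangle,\dots,\langle A_rx,x\rangle),$$

and let $\Phi(x)=(x,q(x))$. For a unit vector $\omega\in\mathbb R^{r+1}$, the matrix $\sum_i\omega_iA_i$ is a traceless symmetric involution. Its fixed space $L_\omega$ has dimension $m$. It follows that $q$ takes values in the cone $\mathcal L:=\{(s,v):\|v\|\le s\}$, and that $q(\xi)=\|\xi\|^2(1,\omega)$ for $\xi\in L_\omega$.

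The set $K:=\{(x,q(x)+l):x\in\mathbb R^n,\ l\in\mathcal L\}$ is therefore closed and convex. Moreover, $\operatorname{co}\Phi(x+L_\omega)$ is a solid paraboloid of dimension $m+1$. Its relative interior contains $(x,q(x)+t(1,\omega))$ for all $t>0$. Consequently $K=\operatorname{co}\Phi(\mathbb R^n)=\operatorname{dom}\hat f$, and $\hat f$ is affine on $K$ because $f\in V$.

A non-contact point of $K$ is interior to $K$ or relatively interior to one of these paraboloids. So it has $d\ge m+1$. Theorem 3.3(iii) now applies to every $p\in X^*$. $\square$

**6. Applications to convex images and skeleta.** Nonconvex Farkas lemmas are often derived from the convexity of a joint range, as in the Toeplitz–Hausdorff theorem (see [22]). Theorem 4.2 limits all results of this kind.

COROLLARY 6.1. *Let $C\subseteq X$ be a compact set that embeds locally in $\mathbb R^n$, and suppose that its affine hull has dimension at least $n+2$. Then some linear image of $C$ in $\mathbb R^{\lfloor n/2\rfloor+2}$ is not convex.*

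*Proof.* Let $m=\lfloor n/2\rfloor+1$, $f=0$ and $V=\mathrm{Aff}$. If all linear images of $C$ in $\mathbb R^{m+1}$ were convex, Lemma 2.1 applied on these images would show that $V$ is $m$-exact. Since $\dim V\ge n+3$, this contradicts Theorem 4.2(a). $\square$

The next example shows that Corollary 6.1 is sharp for odd $n\ge3$. It also shows that the inequality $2m\ge n$ in Theorem 4.2(b) cannot be relaxed, even for convex $C$.

EXAMPLE 6.1. Let $n=2m+1$. Let $C\subseteq\mathbb R^n$ be the convex body of moment vectors $(\int s^j\,d\mu)_{j=1}^n$ of probability measures on $[0,1]$. By Gaussian quadrature [16], each $x\in C$ is represented by exactly one probability measure $\mu_x$ with at most $m+1$ atoms. By compactness, $\mu_x$ is continuous in $x$. The functions $x\mapsto\int\varphi\,d\mu_x$, with $\varphi\in C[0,1]$, form an infinite-dimensional space $V\supseteq\mathrm{Aff}$.

The joint range of $m+1$ members of $V$ consists of all convex combinations of $m+1$ points of a continuous curve in $\mathbb R^{m+1}$. By the Fenchel–Bunt theorem [11], this is the whole convex hull of the curve. So $V$ is $m$-exact for $f=0$, by Lemma 2.1. Furthermore, the finite-dimensional subspaces of $V$ containing $\mathrm{Aff}$ embed $C$ with affine hulls of arbitrarily large dimension, and all linear images of these copies in $\mathbb R^{m+1}$ are convex.

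The van Kampen–Flores theorem states that the $m$-skeleton of a $(2m+2)$-simplex does not embed in $\mathbb R^{2m}$ (see [20]). Its extension to polytopes is in [14, Chapter 11]. Theorem 4.2 gives it for all convex bodies.

COROLLARY 6.2. *Let $K\subseteq X$ be a compact convex set of dimension $k$, and let $C$ be the closure of the union of its faces of dimension at most $m$.*

(i) *If $k\ge2m+2$, there is no continuous injection of $C$ into $\mathbb R^{2m}$.*

(ii) *If $k\ge2m+1$, there is no continuous injection of $C$ into a topological manifold of dimension $2m-1$.*

*Proof.* Take $f=0$ and $V=\mathrm{Aff}$. Since $C$ contains the extreme points of $K$, we have $\dim V=k+1$ and $\hat f=\delta_K$. Statement (ii) of Theorem 3.3 holds by the definition of $C$, so $V$ is $m$-exact. Now (i) follows from Theorem 4.2(b) with $n=2m$, and (ii) from Theorem 4.2(a) with $n=2m-1$. $\square$
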